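\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,cite}

\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\Sb}{\mathbb{S}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\fe}{\mathrm{f}}
\newcommand{\ve}{\mathrm{v}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\dft}{def}
\DeclareMathOperator{\midp}{mid}
\DeclareMathOperator{\rad}{rad}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\title{\bf Tube MPC for Periodic Operation with\\ Period-Independent Online Computation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Predictive controllers for periodic operation usually optimize a whole period of an artificial reference online, and their convergence proofs keep this reference away from the constraints. This paper removes both requirements from configuration-constrained tube MPC for polytopic linear difference inclusions. The design needs one strictly robust control invariant polytope, and an initial state that a tube can steer into it. At each sampling instant the controller solves two convex programs whose sizes do not depend on the period. It is recursively feasible under arbitrary changes of a convex economic cost. If the cost is eventually constant and has a minimizer, the closed loop converges to an optimal periodic tube, without interiority or strict convexity. For a fixed cost and bounded data, the per-stage optimality gap of the artificial tube is $O(1/k)$ after $k$ periods, uniformly in the period. This order is exact for the scheme, and the bound extends to varying costs. For polyhedral constraints and a class of costs containing all convex quadratics, convergence is exponential at a problem-dependent rate. An example shows that the existing controller can fail to converge when its interiority assumption is dropped.
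\end{abstract}

\section{Introduction}
Plants driven by cyclic prices or demands are often best operated periodically. Model Predictive Control (MPC) can follow changes of such a regime without losing feasibility if an artificial periodic reference is made a decision variable~\cite{limon}. K\"ohler, M\"uller and Allg\"ower~\cite[Thm.~8]{koehler} proved exponential stability of this design for nominal nonlinear systems, with a quadratic offset cost and with references confined to the interior of the constraints.

Under uncertainty the reference becomes a periodic sequence of sets. Badalamenti et al.~\cite{source} used the configuration-constrained polytopes of~\cite{cctmpc} to obtain a tube MPC scheme (CCTMPC) for polytopic linear difference inclusions (LDIs). Their main result~\cite[Thm.~2]{source} gives recursive feasibility, a decrease of the optimal value, and convergence to the optimal periodic tube, without a rate. It assumes a strictly convex cost. It also assumes that the optimal tube, and the artificial tube returned by the solver at \emph{every} feasible state, lie uniformly inside the state, input and configuration constraints. This is hard to verify in advance, and it excludes operation at an active constraint. Moreover, the online program grows linearly with the period $T$. Reducing it is the direction for further work named in~\cite{source}.

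Several nominal designs address long periods. The partially decoupled scheme of~\cite[Sec.~3.4]{koehler} moves the reference update to a separate program, which still spans a period. Harmonic MPC~\cite{krupa} has a size independent of $T$, but it converges to the best sinusoidal trajectory. Learning MPC for periodic tasks~\cite{scianca} uses a short horizon, and the analysis of its limit presupposes convergence.

Primal--dual methods~\cite{cp,yuneely} offer another route, since they split the periodic problem into single stages. Their iterates, however, violate the dynamics and cannot serve as terminal sets. Constraint tightening absorbs such errors~\cite{rubagotti}, but a fixed tightening can exclude the optimum. In addition, the bound on the violation in~\cite[Thm.~2]{yuneely} involves the Euclidean size of the whole problem, which grows with $T$.

\subsubsection*{Contribution}
We construct a CCTMPC scheme whose work per sampling instant is independent of $T$. Theorem~\ref{thm:main} establishes recursive feasibility, decrease and convergence for it without the interiority and strict convexity assumptions of~\cite{source}. We assume a strictly invariant polytope, convex costs and, for convergence, an eventually constant cost with a minimizer. The theorem adds a rate that is uniform in $T$ for bounded data, and an exponential rate for a polyhedral class that contains both examples of~\cite{source}. After a finite start-up, every interior point of the feasible set of~\cite{source} is covered. The controller differs from the one in~\cite{source}, and Section~\ref{sec:trap} shows that some change is necessary.

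The proof rests on two estimates. Theorem~\ref{thm:dual} bounds the multiplier of each stage independently of $T$ and of how the cost varies. Proposition~\ref{prop:scalar} shows that a robustness margin can vanish as the optimum is approached and still be rebuilt after a change of cost. Several ingredients are known. The iteration is that of Chambolle and Pock~\cite{cp}, and its queue form is that of Yu and Neely~\cite{yuneely}. Bounding multiplier iterates through a Slater point is due to Nedi\'c and Ozdaglar~\cite{nedic}; we localize this argument with exponential weights. Moving a reference along a segment is the principle of scalar reference governors~\cite{garone}. As in~\cite{koehler}, planning and tracking are partly decoupled.

Section~\ref{sec:problem} states the problem. Section~\ref{sec:mpc} presents the controller and its analysis. Section~\ref{sec:examples} gives two examples on the sharpness of the results, and Section~\ref{sec:conclusions} concludes.

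\subsubsection*{Notation}
We write $\norm{\cdot}$ for the Euclidean norm, $\norm{a}_Q^2=a^\top Qa$, $\I$ for the identity and $\one$ for the vector of ones. Inequalities and maxima of vectors are componentwise. Phases $l$ are taken modulo $T$, and $\norm{a}_*=\max_l\norm{a_l}$ for $a=(a_0,\dots,a_{T-1})$. In proofs, an unsubscripted $C$ is a constant that may change from line to line.

\section{Problem Formulation}\label{sec:problem}
This section recalls the setting of~\cite{source} and rewrites the periodic problem so that its stages are linked by linear inequalities only.

\subsection{Uncertain System Model}
The plant is the LDI
\begin{equation}\label{eq:ldi}
x^+\in\{Ax+Bu+w \mid (A,B)\in\Delta,\ w\in\mathcal W\},
\end{equation}
where $\Delta$ is the convex hull of $(A_1,B_1),\dots,(A_m,B_m)$ and $\mathcal W$ is nonempty, compact and convex. States and inputs must remain in closed convex sets $\mathcal X\subseteq\R^{n_x}$ and $\mathcal U\subseteq\R^{n_u}$.

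\subsection{Configuration-Constrained Tubes}
Fix a configuration triple $(F,E,V)$~\cite{cctmpc}. That is, whenever $y\in\R^{\fe}$ satisfies $Ey\le0$, the polytope $X(y)=\{x\mid Fx\le y\}$ is the convex hull of $V_1y,\dots,V_{\ve}y$. For $u\in\R^{\ve n_u}$, let $U_ju$ be the input assigned to vertex $j$. With $d=\max_{w\in\mathcal W}Fw$, define
\[
\Sb=\{(y,u,y^+)\mid Ey\le0,\ V_jy\in\mathcal X,\ U_ju\in\mathcal U,\ F(A_iV_jy+B_iU_ju)+d\le y^+\ \ \forall i,j\}.
\]
This set is closed and convex, and increasing $y^+$ preserves membership. Let $(y,u,y^+)\in\Sb$ and write $x\in X(y)$ as a convex combination $\sum_j\lambda_jV_jy$. By convexity, $x\in\mathcal X$, the \emph{vertex control} $\sum_j\lambda_jU_ju$ lies in $\mathcal U$, and all resulting successors lie in $X(y^+)$. We call a finite or infinite sequence with $(y_t,u_t,y_{t+1})\in\Sb$ a \emph{tube}. It \emph{starts at} $x$ if $x\in X(y_0)$.

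\begin{assumption}\label{ass:anchor}
There are $y^c$, $u^c$ and $\delta>0$ such that $c\coloneqq(y^c,u^c,y^c-\delta\one)\in\Sb$.
\end{assumption}
This is implied by the standing contractivity condition~\cite[Ass.~1]{source}. It places no restriction on optimal tubes.

\subsection{Optimal Periodic Tubes}
Let $\bar y$ be the componentwise supremum of $y$ over $\Sb$, with infinite entries allowed, and put $\Sb_0=\{(y,u,y^+)\in\Sb\mid y^+\le\bar y\}$.

\begin{definition}
A \emph{cycle} is a family $\xi\in\Sb_0^T$, written $\xi_l=(z_l,v_l,z_l^+)$, with $q_l=(z_l,v_l)$. Set $(G\xi)_l=z_l^+-z_{l+1}$, and let the \emph{defect} $\dft(\xi)$ be the largest entry of $G\xi$. A cycle with $\dft(\xi)\le0$ is a \emph{periodic forward invariant tube} (PFIT).
\end{definition}
The sequences $(z_l,v_l)$ that occur in PFITs are exactly the $T$-periodic tubes. For one inclusion increase $z_l^+$ to $z_{l+1}$, and for the other take $z_l^+=z_{l+1}$. The defect is convex. The constant cycle, again denoted by $c$, has defect $-\delta$.

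A periodic cost is $M(\xi)=\sum_l\ell_l(\xi_l)$, where $\ell_l$ depends only on $q_l$ and applies at times $t\equiv l$. The functions $\ell_l$ may be replaced during operation. The optimal PFIT problem of~\cite{source} and the per-stage optimality gap are
\begin{equation}\label{eq:drto}
M^\circ=\inf\{M(\xi)\mid\xi\in\Sb_0^T,\ G\xi\le0\},\qquad \Gamma(\xi)=\frac{M(\xi)-M^\circ}{T}.
\end{equation}

\begin{assumption}\label{ass:convex}
All stage costs are finite convex functions on $\R^{\fe+\ve n_u}$.
\end{assumption}
The next two assumptions are used only for rates, and neither requires the other.

\begin{assumption}\label{ass:bounded}
There are $D>0$ and $\Omega\ge1$ such that any two elements $a=(y,u,y^+)$ and $a'=(y',u',y'^+)$ of $\Sb_0$ satisfy $\norm{a-a'}\le D$, $\norm{y^+-y'}\le D$, and $\ell(a)-\ell(a')\le\Omega$ for every stage cost $\ell$ that is ever used.
\end{assumption}
Such a $D$ exists whenever $(y,u)$ is bounded on $\Sb$. Taking $a=a'=c$ shows that $\delta\le D$.

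\begin{assumption}\label{ass:poly}
The sets $\mathcal X$ and $\mathcal U$ are polyhedra. Each stage cost is an affine function plus $\varphi_l(K_lq)$, where $K_l$ is a matrix and $\varphi_l$ is twice continuously differentiable with positive definite Hessian.
\end{assumption}
This covers linear costs, convex quadratic costs, and the $\log\cosh$ cost of the ball--plate example in~\cite{source}.

\paragraph*{Problem Statement}
Find a controller that (i) satisfies the constraints robustly under arbitrary changes of $M$, (ii) converges to a minimizer of~\eqref{eq:drto} once $M$ stops changing, whichever constraints are active there, and (iii) does an amount of work per sampling instant that is independent of $T$.

\section{CCTMPC with a stagewise updated artificial tube}\label{sec:mpc}
Time is divided into \emph{sweeps} of $\tau\in\{1,\dots,T\}$ instants, and each sweep visits every phase once. The choice $\tau=T$ gives period-independent work. At time $t$, the number of completed sweeps is $k(t)=\lfloor t/\tau\rfloor$. Sweep $k$ delivers a cycle $b^k$, called the \emph{candidate}, and a score $r_k\ge0$ such that
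\begin{equation}\label{eq:score}
\dft(b^k)\le\delta r_k/4 .
\end{equation}
It also delivers a number $\nu^k\in[0,1]$ that reports changes of the cost. These objects are constructed in Section~\ref{sec:candidates}. We put $b^0=c$, $r_0=\infty$ and $\nu^0=0$. We write $\nu_t=\nu^k$ if $t=k\tau$, and $\nu_t=0$ otherwise.

The controller stores an artificial PFIT $s_t$ and two scalars: $\eps_t$ measures the suboptimality of $s_t$, and $\theta_t$ its robustness margin. Initially $s_{-1}=c$ and $\eps_{-1}=\theta_{-1}=1$. At time $t$, set
\begin{equation}\label{eq:segment}
\eps_t^-=\min\{1,\eps_{t-1}+\nu_t\},\qquad
\tilde s_t=\Bigl(1-\frac{\eps_t^-}{2}\Bigr)b^{k(t)}+\frac{\eps_t^-}{2}\,c,\qquad
s(\eta)=(1-\eta)s_{t-1}+\eta\tilde s_t .
\end{equation}
Denote the components of $s(\eta)$ by $z_l(\eta)$, $q_l(\eta)$ and $z_l^+(\eta)$. For a horizon $N\ge1$, a matrix $Q\succ0$ and any $\gamma\in(0,1)$, the MPC problem is
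\begin{equation}\label{eq:mpc}
\begin{aligned}
\mathcal O_t=\min_{\mathbf y,\mathbf u,\eta}\ \ &\Bigl(1-\frac\eta2\Bigr)\eps_t^-+\sum_{j=0}^{N-1}\gamma^{-2j}\norm{(y_j,u_j)-q_{t+j}(\eta)}_Q^2\\
\text{s.t.}\ \ &Fx_t\le y_0,\quad y_N=z_{t+N}(\eta),\quad\eta\in I_t,\\
&(y_j,u_j,y_{j+1})\in\Sb,\quad j=0,\dots,N-1 .
\end{aligned}
\end{equation}
The artificial tube thus contributes one scalar variable. We call $t$ \emph{active} if $r_{k(t)}\le\eps_t^-$. At inactive instants $I_t=\{0\}$. At active instants $I_t=[\underline\eta_t,1]$, where
\begin{equation}\label{eq:etamin}
\underline\eta_t=\min\Bigl\{1,\frac{\delta\theta_{t-1}}{2h_t},\frac{(1-\gamma)\theta_{t-1}}{2h_t^2}\Bigr\},
\end{equation}
with $\underline\eta_t=1$ if $h_t=0$, and $h_t\ge0$ is given by
\[
h_t^2=\norm{z_{t+N}(1)-z_{t+N}(0)}^2+\sum_{j=0}^{N-1}\gamma^{-2j}\norm{q_{t+j}(1)-q_{t+j}(0)}_Q^2 .
\]
Note that $h_t\le\Lambda\norm{\tilde s_t-s_{t-1}}_*$ for $\Lambda^2=1+\norm Q\sum_{j<N}\gamma^{-2j}$.

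\subsection{Design of the candidates}\label{sec:candidates}
Sweep $k\ge1$ occupies the instants $(k-1)\tau,\dots,k\tau-1$. It uses the cost $M^k=\sum_l\ell_l^k$ in force at its first instant, whose gap is denoted by $\Gamma^k$. Set $M^0=M^1$. We take $\nu^k=0$ if $M^k=M^{k-1}$. Otherwise $\nu^k$ is any number with
\[
\min\Bigl\{1,\ \max_l\sup_{\Sb_0}|\ell_l^k-\ell_l^{k-1}|\Bigr\}\le\nu^k\le1 .
\]
The value $1$ is always allowed here, so it is enough to know that a change has occurred.

Choose step sizes $\beta>2\alpha>0$. Starting from $\xi^0=c$ and $p^0=0$, sweep $k$ computes
\begin{align}
\xi_l^k&=\operatorname*{arg\,min}_{a=(z,v,z^+)\in\Sb_0}\ \hat\ell_l^k(a)+(p_l^{k-1})^\top z^+-(p_{l-1}^{k-1})^\top z+\frac\beta2\norm{a-\xi_l^{k-1}}^2,\label{eq:primal}\\
p^k&=\max\{0,\ p^{k-1}+\alpha G(2\xi^k-\xi^{k-1})\}.\label{eq:dual}
\end{align}
The model $\hat\ell_l^k$ may be $\ell_l^k$ itself, in which case we set $\rho=0$. As in the QP variant of~\cite{source}, it may instead be the linearization of $\ell_l^k$ at $\xi_l^{k-1}$ plus $\frac\rho2\norm{a-\xi_l^{k-1}}^2$, provided that this majorizes $\ell_l^k$ on $\Sb_0$ for a fixed $\rho$. In both cases $\hat\ell_l^k$ is $\rho$-strongly convex and
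\begin{equation}\label{eq:sandwich}
\ell_l^k(a)\le\hat\ell_l^k(a)\le\ell_l^k(a)+\tfrac\rho2\norm{a-\xi_l^{k-1}}^2,\qquad a\in\Sb_0 .
\end{equation}

The sweep also updates an average that forgets its past when the cost changes. With $\bar\xi^0=c$ and $\omega_0=1$,
\begin{equation}\label{eq:average}
\omega_k=\frac{\omega_{k-1}+\nu^k}{1+\omega_{k-1}+\nu^k},\qquad\bar\xi^k=(1-\omega_k)\bar\xi^{k-1}+\omega_k\xi^k .
\end{equation}
The map $x\mapsto x/(1+x)$ is increasing and $1$-Lipschitz on $[0,\infty)$. Hence, by induction on $k\ge k_0$,
\begin{equation}\label{eq:omega}
\omega_k\le\frac1{k-k_0+1}+\sum_{i=k_0+1}^k\nu^i .
\end{equation}
Write $\zeta^k=(\xi^k,p^k)$. The cycles $\xi^k$ and $\bar\xi^k$ receive the respective scores
\[
\max\{\norm{\zeta^k-\zeta^{k-1}}_*,\ 4\dft(\xi^k)/\delta\},\qquad\max\{\omega_k,\ 4\dft(\bar\xi^k)/\delta\}.
\]
We let $r_k$ be the smaller score and $b^k$ a cycle that attains it. Then~\eqref{eq:score} holds.

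The next proposition collects standard facts about~\eqref{eq:primal}--\eqref{eq:dual}. The first two follow~\cite{cp}, and the third is an error-bound argument of the type used in~\cite{luotseng}. Put $\mathcal Z=\Sb_0^T\times\R_{\ge0}^{\fe T}$, $L^k(\xi,p)=M^k(\xi)+p^\top G\xi$, and
\[
H=\begin{bmatrix}(\beta+\rho)\I&-G^\top\\-G&\alpha^{-1}\I\end{bmatrix},\qquad
H_0=\begin{bmatrix}\beta\I&-G^\top\\-G&\alpha^{-1}\I\end{bmatrix}.
\]
Since $GG^\top=2\I$, we have $H\succeq H_0\succ0$, and $\norm H$ is bounded independently of $T$.

\begin{proposition}\label{prop:pd}
Suppose Assumptions~\ref{ass:anchor} and~\ref{ass:convex} hold. Then:
\begin{enumerate}
\item For all $k\ge1$ and $\zeta=(\xi,p)\in\mathcal Z$,
\begin{equation}\label{eq:pd}
2\bigl(L^k(\xi^k,p)-L^k(\xi,p^k)\bigr)\le\norm{\zeta-\zeta^{k-1}}_H^2-\norm{\zeta-\zeta^k}_H^2-\norm{\zeta^k-\zeta^{k-1}}_{H_0}^2 .
\end{equation}
\item If $M^k=M$ for all large $k$ and~\eqref{eq:drto} has a minimizer, then $\zeta^k$ converges to some $\zeta^\circ=(\xi^\circ,p^\circ)$, and $\xi^\circ$ is an optimal PFIT.
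\item If Assumption~\ref{ass:poly} holds as well, the convergence is exponential, and there is a constant $C$ with $\norm{\zeta^k-\zeta^\circ}\le C\norm{\zeta^k-\zeta^{k-1}}$ for all large $k$.
\end{enumerate}
\end{proposition}

\begin{proof}
\textbf{Part 1:} The objective in~\eqref{eq:primal} is $(\beta+\rho)$-strongly convex, and~\eqref{eq:dual} is a projection. Summing over $l$ and using~\eqref{eq:sandwich}, we obtain
\begin{align*}
M^k(\xi^k)-M^k(\xi)+(p^{k-1})^\top G(\xi^k-\xi)&\le\tfrac{\beta+\rho}2\bigl(\norm{\xi-\xi^{k-1}}^2-\norm{\xi-\xi^k}^2\bigr)-\tfrac\beta2\norm{\xi^k-\xi^{k-1}}^2,\\
(p-p^k)^\top G(2\xi^k-\xi^{k-1})&\le\tfrac1{2\alpha}\bigl(\norm{p-p^{k-1}}^2-\norm{p-p^k}^2-\norm{p^k-p^{k-1}}^2\bigr).
\end{align*}
The left-hand sides add up to
\[
L^k(\xi^k,p)-L^k(\xi,p^k)+(p^k-p^{k-1})^\top G(\xi-\xi^k)+(p-p^k)^\top G(\xi^k-\xi^{k-1}).
\]
Moving the last two terms to the right produces the off-diagonal terms of~\eqref{eq:pd}.

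\textbf{Part 2:} Since $Gc<0$, Slater's condition holds, so the set $\Sigma$ of saddle points of $L$ on $\mathcal Z$ is nonempty~\cite[Thms.~28.2--28.3]{rockafellar}. For $\zeta\in\Sigma$ and large $k$, the left-hand side of~\eqref{eq:pd} is nonnegative. Hence $\norm{\zeta-\zeta^k}_H$ is eventually nonincreasing, and $\zeta^k-\zeta^{k-1}\to0$. The right-hand side of~\eqref{eq:pd} therefore tends to zero for every $\zeta\in\mathcal Z$, so any cluster point $\zeta^\circ$ lies in $\Sigma$. Monotonicity of $\norm{\zeta^\circ-\zeta^k}_H$ gives convergence.

\textbf{Part 3:} Write $M(\xi)$ as $\varphi(K\xi)$ plus an affine function. The set $\Sigma$ consists of the zeros of
\[
\mathcal A(\zeta)=(\nabla M(\xi)+G^\top p,\,-G\xi)+\mathcal N_{\mathcal Z}(\zeta),
\]
where $\mathcal N_{\mathcal Z}$ is the normal cone. As $\nabla M$ is Lipschitz on bounded sets, the optimality conditions of~\eqref{eq:primal}--\eqref{eq:dual} give $a^k\in\mathcal A(\zeta^k)$ with $\norm{a^k}\le C\norm{\zeta^k-\zeta^{k-1}}$. For $a\in\mathcal A(\zeta)$ and $\zeta'\in\Sigma$, monotonicity of the normal cone gives
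\begin{equation}\label{eq:monotone}
a^\top(\zeta-\zeta')\ge\bigl(\nabla\varphi(K\xi)-\nabla\varphi(K\xi')\bigr)^\top K(\xi-\xi').
\end{equation}
Taking $a=0$ shows that $K\xi=K\xi^\circ$ throughout $\Sigma$. Let $d_k$ be the $H$-distance from $\zeta^k$ to $\Sigma$. Since $\varphi$ is strongly convex on bounded sets, \eqref{eq:monotone} yields $\norm{K(\xi^k-\xi^\circ)}^2\le C\norm{a^k}d_k$.

Let $\mathcal A^\circ$ be $\mathcal A$ with $\nabla M(\xi)$ replaced by $\nabla M(\xi^\circ)$, and define
\[
\Psi(a,a')=\{\zeta\mid a\in\mathcal A^\circ(\zeta),\ K(\xi-\xi^\circ)=a'\}.
\]
Then $\Psi(0,0)=\Sigma$, and the graph of $\Psi$ is a finite union of polyhedra. For such a map, Robinson's theorem~\cite[Prop.~1]{robinson} states that $\Psi(a,a')$ lies within distance $C\norm{(a,a')}$ of $\Psi(0,0)$ for all small $(a,a')$. Since $\norm{\nabla M(\xi^k)-\nabla M(\xi^\circ)}\le C\norm{K(\xi^k-\xi^\circ)}$, we get, for large $k$,
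\[
d_k\le C\bigl(\norm{a^k}+(\norm{a^k}d_k)^{1/2}\bigr),\qquad\text{hence}\qquad d_k\le C\norm{\zeta^k-\zeta^{k-1}} .
\]
By~\eqref{eq:pd}, $d_k^2\le d_{k-1}^2-\norm{\zeta^k-\zeta^{k-1}}_{H_0}^2$, so $d_k$ decays exponentially. Finally, $\norm{\zeta^k-\zeta^\circ}_H\le2d_k$, because the distance to each point of $\Sigma$ is nonincreasing.
\end{proof}

Inequality~\eqref{eq:pd} controls only a sum over all phases, and only while the cost is fixed. Robust feasibility depends on the worst phase. The next theorem supplies the required bound.

\begin{theorem}\label{thm:dual}
Suppose Assumptions~\ref{ass:anchor}--\ref{ass:bounded} hold, and put
\[
\bar\pi=\Bigl(1+\frac{4D}\delta\Bigr)\frac{2\Omega+(\beta+\rho+5\alpha)D^2}{\delta}.
\]
There is a constant $C_0$, depending only on $\delta,D,\Omega,\alpha,\beta,\rho$, such that for every period, every sequence of costs and every $k\ge1$,
\[
\norm{p^k}_*\le\bar\pi+\alpha D,\qquad r_k\le C_0\,\omega_k,\qquad\Gamma^k(b^k)\le C_0\,r_k .
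\]
\end{theorem}

\begin{proof}
\textbf{Part 1:} We first bound the multipliers. Let $g^k=G\xi^k$ and $\pi^k=p^k-\alpha g^k$. Then $\norm{g_l^k}\le D$, and~\eqref{eq:dual} becomes
\begin{equation}\label{eq:queue}
\pi^k=\max\{\pi^{k-1}+\alpha g^k,\ -\alpha g^k\}.
\end{equation}
The square of a maximum is at most the sum of the squares, so
\begin{equation}\label{eq:drift}
\norm{\pi_l^k}^2\le\norm{\pi_l^{k-1}}^2+2\alpha(p_l^{k-1})^\top g_l^k+4\alpha^2D^2 .
\end{equation}
Compare the minimizer in~\eqref{eq:primal} with $c$. By~\eqref{eq:sandwich} and $p^{k-1}\ge0$, with $\Omega'=\Omega+(\beta+\rho)D^2/2$,
\begin{equation}\label{eq:compare}
(p_l^{k-1})^\top(z_l^{+,k}-y^c)-(p_{l-1}^{k-1})^\top(z_l^k-y^c)\le\Omega'-\delta\norm{p_l^{k-1}}_1 .
\end{equation}

Fix a phase $l_0$. Let $\chi_l=(1+\delta/(2D))^{-\operatorname{dist}(l,l_0)}$, where the distance is cyclic. Then
\[
|\chi_l-\chi_{l+1}|\le\frac{\delta}{2D}\chi_l,\qquad\sum_l\chi_l\le\bar\chi\coloneqq1+\frac{4D}\delta .
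\]
Multiply~\eqref{eq:compare} by $\chi_l$ and sum over $l$. After a shift of index, the left-hand side equals
\[
\sum_l\chi_l(p_l^{k-1})^\top g_l^k+\sum_l(\chi_l-\chi_{l+1})(p_l^{k-1})^\top(z_{l+1}^k-y^c).
\]
The second sum has absolute value at most $\frac\delta2\sum_l\chi_l\norm{p_l^{k-1}}_1$. Therefore
\[
\sum_l\chi_l(p_l^{k-1})^\top g_l^k\le\bar\chi\Omega'-\frac\delta2\sum_l\chi_l\norm{p_l^{k-1}}_1 .
\]
Set $W_k=\sum_l\chi_l\norm{\pi_l^k}^2$. Combining the last inequality with~\eqref{eq:drift}, $\norm{p_l^{k-1}}_1\ge\norm{\pi_l^{k-1}}-\alpha D$ and $\delta\le D$ gives
\begin{equation}\label{eq:W}
W_k\le W_{k-1}+\alpha\delta\Bigl(\bar\pi-\sum_l\chi_l\norm{\pi_l^{k-1}}\Bigr).
\end{equation}

Fix $n$, and let $\Pi=\max\{\alpha D,\max_{k\le n}\norm{\pi^k}_*\}$. For $k\le n$, the sum in~\eqref{eq:W} is at least $W_{k-1}/\Pi$. Thus
\[
W_k\le(1-\alpha\delta/\Pi)W_{k-1}+\alpha\delta\bar\pi,\qquad 0<\alpha\delta/\Pi\le1 .
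\]
As $W_0\le\bar\chi\alpha^2D^2\le\bar\pi\Pi$, induction gives $\norm{\pi_{l_0}^k}^2\le W_k\le\bar\pi\Pi$ for all $k\le n$. This holds for every $l_0$, and $\alpha D\le\bar\pi$. Hence $\Pi^2\le\bar\pi\Pi$, that is, $\Pi\le\bar\pi$. Since $n$ is arbitrary, the first claim follows.

\textbf{Part 2:} Suppose two real sequences satisfy $R_0\le\Omega$, $|Y_k|\le\bar Y$ and
\begin{equation}\label{eq:recursion}
R_k\le(1-\omega_k)(R_{k-1}+2\Omega\nu^k)+\omega_k(Y_{k-1}-Y_k).
\end{equation}
Since $\omega_k=(1-\omega_k)(\omega_{k-1}+\nu^k)$, we have
\[
R_k+\omega_kY_k\le(1-\omega_k)\bigl(R_{k-1}+\omega_{k-1}Y_{k-1}+(2\Omega+\bar Y)\nu^k\bigr).
\]
By induction the left-hand side is at most $(2\Omega+\bar Y)\omega_k$. Thus $R_k\le2(\Omega+\bar Y)\omega_k$. We apply this twice.

First, let $R_k$ be a fixed entry of $G\bar\xi^k$, and $Y_k$ the same entry of $-\pi^k/\alpha$. Then~\eqref{eq:queue} implies~\eqref{eq:recursion}. So $\dft(\bar\xi^k)\le C\omega_k$, and the second claim follows.

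Next, fix a PFIT $\xi$ and take
\[
R_k=\frac{M^k(\bar\xi^k)-M^k(\xi)}T,\qquad Y_k=\frac{\norm{(\xi,0)-\zeta^k}_H^2}{2T}.
\]
By Part~1, $Y_k\le C$ and $|Y_{k-1}-Y_k|\le C\norm{\zeta^k-\zeta^{k-1}}_*$, with $C$ independent of $T$. Inequality~\eqref{eq:pd} with $p=0$, together with $G\xi\le0$, gives
\begin{equation}\label{eq:last}
M^k(\xi^k)-M^k(\xi)\le T(Y_{k-1}-Y_k).
\end{equation}
By the choice of $\nu^k$ and Assumption~\ref{ass:bounded}, every cycle $\xi'$ satisfies
\begin{equation}\label{eq:change}
M^k(\xi')-M^k(\xi)\le M^{k-1}(\xi')-M^{k-1}(\xi)+2\Omega T\nu^k .
\end{equation}
Convexity, \eqref{eq:last} and~\eqref{eq:change} imply~\eqref{eq:recursion}. Taking the supremum over $\xi$ yields $\Gamma^k(\bar\xi^k)\le C\omega_k$. Likewise, \eqref{eq:last} yields $\Gamma^k(\xi^k)\le C\norm{\zeta^k-\zeta^{k-1}}_*$. Each gap is therefore at most a constant times the corresponding score.
\end{proof}

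\subsection{Closed-loop control law}
If Problem~\eqref{eq:mpc} is feasible, it has a minimizer, because its feasible set is closed and its sublevel sets are bounded. Let $(\mathbf y^\star(t),\mathbf u^\star(t),\eta_t)$ be any minimizer. The controller applies a vertex control of $(y_0^\star(t),u_0^\star(t))$ at $x_t$ and updates
\begin{equation}\label{eq:update}
s_t=s(\eta_t),\qquad\eps_t=(1-\eta_t/2)\eps_t^-,\qquad\theta_t=(1-\eta_t)\theta_{t-1}+\eta_t\eps_t^-/2 .
\end{equation}
By induction, $0<\theta_t\le\eps_t\le1$. The instant $t=0$ is inactive, so $s_0=c$ and $\theta_0=\eps_0=1$. Let $J_t$ be the tracking sum in~\eqref{eq:mpc} at the minimizer, and $\mathrm V_t$ its first term. Then $\mathcal O_t=\eps_t+J_t$.

The guaranteed step~\eqref{eq:etamin} is proportional to the margin, which may be very small when the cost changes. The next result shows that a small margin enters the settling time only through its logarithm.

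\begin{proposition}\label{prop:scalar}
Suppose that $\eta_t\ge\kappa\theta_{t-1}$ at all active instants, for some $\kappa\in(0,1]$. Let $0\le t_0<t_1$, and let $e>0$ satisfy $e\ge\sum_{t_0<t\le t_1}\nu_t$. If $r_{k(t)}\le e$ for at least
\[
\frac{4\,(3+\ln(1/\theta_{t_0}))}{\kappa e}
\]
instants $t\in(t_0,t_1]$, then $\eps_{t_1}\le2e$.
\end{proposition}

\begin{proof}
Since $\eps_t\le\eps_{t-1}+\nu_t$, it suffices to find $t\in[t_0,t_1]$ with $\eps_t\le e$. Suppose there is none. Then $e<1$, and all instants counted in the statement are active. Consider
\[
\Phi(\eps,\theta)=\frac e\eps+\ln\frac\theta\eps .
\]
Its value is at least $\ln\theta_{t_0}$ at time $t_0$, and less than $1$ at time $t_1$. For $\eps\ge e$ we have $|\partial\Phi/\partial\eps|\le2/e$. Hence the jumps from $\eps_{t-1}$ to $\eps_t^-$ lower $\Phi$ by at most $2$ in total.

At an inactive instant, \eqref{eq:update} leaves $\Phi$ unchanged. At an active instant put $\psi=\theta_{t-1}/\eps_t^-\in(0,1]$, so that $\eta_t\ge\kappa\psi\eps_t^-$. The first term of $\Phi$ increases by at least $e\eta_t/(2\eps_t^-)\ge\kappa e\psi/2$. Moreover,
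\begin{equation}\label{eq:ratio}
\frac{\theta_t}{\eps_t}=\psi+\frac{\eta_t(1-\psi)}{2-\eta_t}\ge\psi\Bigl(1+\frac{\kappa e(1-\psi)}2\Bigr).
\end{equation}
Since $\ln(1+x)\ge x/2$ on $[0,1]$, the second term increases by at least $\kappa e(1-\psi)/4$. Each active instant thus adds at least $\kappa e/4$. The final value is then at least $\ln\theta_{t_0}-2+3+\ln(1/\theta_{t_0})=1$, a contradiction.
\end{proof}

\begin{theorem}\label{thm:main}
Suppose Assumptions~\ref{ass:anchor} and~\ref{ass:convex} hold, and~\eqref{eq:mpc} is feasible at $t=0$. Then, for every realization of the uncertainty in~\eqref{eq:ldi}:
\begin{enumerate}
\item For every sequence of costs, \eqref{eq:mpc} remains feasible, the state and input constraints hold, and
\[
\mathcal O_t-\mathcal O_{t-1}\le\nu_t-\mathrm V_{t-1},\qquad t\ge1 .
\]
\item If the cost is eventually constant and~\eqref{eq:drto} has a minimizer for that cost, there is an optimal PFIT $\xi^\circ$ such that
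\[
\mathcal O_t\to0,\qquad s_t\to\xi^\circ,\qquad(y_j^\star(t),u_j^\star(t))-q_{t+j}^\circ\to0\quad(0\le j<N).
\]
\item Under the hypotheses of Statement~2 and Assumption~\ref{ass:poly}, these three limits are approached exponentially.
\item Under Assumption~\ref{ass:bounded}, for every sequence of costs and all $0\le t_0<t$,
\begin{equation}\label{eq:rate}
\mathcal O_t+\Gamma^{k(t)}(s_t)\le C_\star\Bigl(\frac{\tau+\ln(1/\theta_{t_0})}{t-t_0}+\sum_{i=t_0+1}^t\nu_i\Bigr).
\end{equation}
The constant $C_\star$ depends only on $\delta,D,\Omega,\alpha,\beta,\rho,N,Q,\gamma$, and not on $T$ or $\tau$. For a constant cost, the choice $t_0=0$ gives the bound $C_\star\tau/t$.
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{Part 1:} At an active instant, \eqref{eq:score} and~\eqref{eq:segment} give
\[
\dft(\tilde s_t)\le\delta\eps_t^-/4-\delta\eps_t^-/2=-\delta\eps_t^-/4 .
\]
By convexity of the defect and~\eqref{eq:update}, the inequality
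\begin{equation}\label{eq:margin}
\dft(s_t)\le-\delta\theta_t/2
\end{equation}
is therefore preserved at every step. In particular, $s_t$ is a PFIT.

Suppose~\eqref{eq:mpc} was feasible at $t-1$, and take $\eta=\min I_t$. Shift the previous minimizer by one stage, append $(y_{N-1},u_{N-1})=q_{t+N-1}(0)$, and set $y_N=z_{t+N}(\eta)$. The appended stage agrees with the previous terminal constraint. The vertex control ensures $Fx_t\le y_1^\star(t-1)=y_0$. By~\eqref{eq:etamin} and~\eqref{eq:margin},
\[
y_N\ge z_{t+N}(0)-\eta h_t\one\ge z_{t+N}(0)-\tfrac12\delta\theta_{t-1}\one\ge z_{t+N-1}^+(0).
\]
Thus the last triple lies in $\Sb$, and this point is feasible. Constraint satisfaction follows from the properties of the vertex control.

Measured against $s_{t-1}$, the tracking sum of this point is $\gamma^2(J_{t-1}-\mathrm V_{t-1})$. Measured against $s(\eta)$, it is at most
\[
\bigl(\gamma(J_{t-1}-\mathrm V_{t-1})^{1/2}+\eta h_t\bigr)^2\le\gamma(J_{t-1}-\mathrm V_{t-1})+\frac{\eta^2h_t^2}{1-\gamma}.
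\]
By~\eqref{eq:etamin}, the last term is at most $\eta\theta_{t-1}/2\le\eta\eps_t^-/2$. Optimality now gives
\[
\eps_t+J_t\le\eps_t^-+\gamma(J_{t-1}-\mathrm V_{t-1}).
\]
Statement~1 follows from $\eps_t^-\le\eps_{t-1}+\nu_t$ and $J_{t-1}\ge\mathrm V_{t-1}$. Since $\eps_t^-\le2\eps_t$, we also obtain
\begin{equation}\label{eq:J}
J_t\le\gamma J_{t-1}+\eps_t .
\end{equation}

\textbf{Part 2:} Let $\xi^\circ$ be the limit in Proposition~\ref{prop:pd}. For large $k$, $1/\omega_k$ increases by one per sweep, so $\bar\xi^k\to\xi^\circ$ as well. Hence $b^k\to\xi^\circ$ and $r_k\to0$. All $s_t$ and $\tilde s_t$ lie in the convex hull of the bounded sequence $(\xi^k)_{k\ge0}$, so $h_t$ is bounded. By~\eqref{eq:etamin}, Proposition~\ref{prop:scalar} applies with some $\kappa>0$. Taking $t_0$ after the last nonzero $\nu_t$, and $e>0$ arbitrary, shows that $\eps_t\to0$.

For large $t$ we have $\eps_t=(1-\eta_t/2)\eps_{t-1}$, so $\sum_t\eta_t=\infty$. Since $\tilde s_t\to\xi^\circ$ and
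\begin{equation}\label{eq:distance}
\norm{s_t-\xi^\circ}_*\le(1-\eta_t)\norm{s_{t-1}-\xi^\circ}_*+\eta_t\norm{\tilde s_t-\xi^\circ}_*,
\end{equation}
it follows that $s_t\to\xi^\circ$. Finally, \eqref{eq:J} gives $J_t\to0$, and $Q\succ0$ gives the last limit.

\textbf{Part 3:} We have $\dft(\xi^k)\le2\norm{\xi^k-\xi^\circ}_*$. By Proposition~\ref{prop:pd}, the score of $\xi^k$ therefore decays exponentially, whereas $k\omega_k\to1$. Thus, for large $k$, $b^k=\xi^k$, $r_k$ decays exponentially, and $\norm{b^k-\xi^\circ}_*\le Cr_k$.

Choose $t_1$ so large that these facts hold, and $\nu_t=0$, for all $t\ge t_1$. At later active instants $r_{k(t)}\le\eps_{t-1}$. So there is a constant $C_1>0$ such that $\norm{s_{t_1}-\xi^\circ}_*\le C_1\eps_{t_1}$, and $\norm{\tilde s_t-\xi^\circ}_*\le C_1\eps_{t-1}/2$ at all active $t>t_1$. Induction with~\eqref{eq:distance} gives
\[
\norm{s_t-\xi^\circ}_*\le C_1\eps_t,\qquad t\ge t_1 .
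\]
Consequently $h_t\le2\Lambda C_1\eps_{t-1}$ at active $t>t_1$. By the identity in~\eqref{eq:ratio}, $\theta_t/\eps_t$ is nondecreasing for $t\ge t_1$. As $\eps_{t-1}\le1$, \eqref{eq:etamin} then gives $\eta_t\ge\eta_{\min}$ at these instants, for some $\eta_{\min}>0$. At inactive instants $\eps_t=\eps_{t-1}<r_{k(t)}$. In both cases,
\[
\eps_t\le\max\{(1-\eta_{\min}/2)\eps_{t-1},\ r_{k(t)}\}.
\]
So $\eps_t$ decays exponentially. The same follows for $s_t-\xi^\circ$ and, by~\eqref{eq:J}, for $J_t$.

\textbf{Part 4:} Now $h_t\le\Lambda D$, so Proposition~\ref{prop:scalar} applies with
\[
\kappa=\min\Bigl\{1,\frac\delta{2\Lambda D},\frac{1-\gamma}{2\Lambda^2D^2}\Bigr\}.
\]
Let $n=t-t_0$, let $\bar\nu$ be the sum in~\eqref{eq:rate}, and let $\mathcal B$ be the whole bracket there. We claim that $\eps_t\le C\mathcal B$. If $n<2\tau$, this follows from $\eps_t\le1$. Otherwise, consider the instants $t'\in[t_0+n/2,t]$, of which there are at least $n/2$. They satisfy $k(t')\ge1$ and $k(t')-k(t_0)+1\ge n/(2\tau)$. Theorem~\ref{thm:dual} and~\eqref{eq:omega} give $r_{k(t')}\le C_0(2\tau/n+\bar\nu)$. The claim follows from Proposition~\ref{prop:scalar} with
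\[
e=\max\Bigl\{\bar\nu,\ C_0\Bigl(\frac{2\tau}n+\bar\nu\Bigr),\ \frac{8(3+\ln(1/\theta_{t_0}))}{\kappa n}\Bigr\}.
\]

Applied with any $t'\in[t_0+n/2,t]$ in place of $t$, the claim gives $\eps_{t'}\le2C\mathcal B$. All triples in~\eqref{eq:mpc} lie in $\Sb_0$, so the tracking sum never exceeds $\Lambda^2D^2$. Iterating~\eqref{eq:J} over the last $\lceil n/2\rceil$ steps gives
\[
J_t\le\gamma^{n/2}\Lambda^2D^2+2C\mathcal B/(1-\gamma).
\]
This is at most a constant times $\mathcal B$, because $n\gamma^{n/2}$ is bounded.

It remains to show that $\Gamma^{k(t)}(s_t)\le C_2\eps_t$ with $C_2=2C_0+2\Omega$. This holds at $t=0$, since no gap exceeds $\Omega$. If it holds at $t-1$, then~\eqref{eq:change} gives
\[
\Gamma^{k(t)}(s_{t-1})\le\min\{\Omega,\ C_2\eps_{t-1}+2\Omega\nu_t\}\le C_2\eps_t^- .
\]
At an active instant, Theorem~\ref{thm:dual} gives $\Gamma^{k(t)}(\tilde s_t)\le C_0\eps_t^-+\Omega\eps_t^-/2\le C_2\eps_t^-/2$. Convexity and~\eqref{eq:update} complete the induction.
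\end{proof}

Since $x_t$ is a convex combination of the points $V_jy_0^\star(t)$, its distance to $X(z_t^\circ)$ also tends to zero in Statement~2, and does so exponentially in Statement~3. The controller does not need to know $D$ or $\Omega$, or which of the rate assumptions holds.

\subsection{Domain of attraction}
Let $\mathcal D_n$ be the set of states at which some $n$-step tube with $y_n=y^c$ starts. These sets are nested, and~\eqref{eq:mpc} is feasible at $t=0$ exactly on $\mathcal D_N$. From $\mathcal D_n$ with $n>N$, one first follows such a tube for $n-N$ steps using vertex controls. With this start-up, Theorem~\ref{thm:main} applies on $\mathcal D=\bigcup_n\mathcal D_n$ for every horizon $N\ge1$.

\begin{proposition}\label{prop:domain}
Suppose Assumption~\ref{ass:anchor} holds and a bounded infinite tube starts at $x'$. Then $(1-\lambda)x'+\lambda x^c\in\mathcal D$ for all $x^c\in X(y^c)$ and $\lambda\in(0,1]$. In particular, $\mathcal D$ contains the interior of the feasible set of the controller in~\cite{source}, for any choice of its horizon and period.
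\end{proposition}

\begin{proof}
Let $(y_t,u_t)$ be the tube, and choose $D'>0$ with $\norm{y_t-y^c}\le D'$ for all $t$. Put $\lambda_0=\lambda$ and $\lambda_{t+1}=\min\{1,(1+\delta/D')\lambda_t\}$. Define $(y_t',u_t')=(1-\lambda_t)(y_t,u_t)+\lambda_t(y^c,u^c)$. By convexity, $(y_t',u_t',y^+)\in\Sb$ for $y^+=(1-\lambda_t)y_{t+1}+\lambda_t(y^c-\delta\one)$. Moreover,
\[
y_{t+1}'-y^+=(\lambda_{t+1}-\lambda_t)(y^c-y_{t+1})+\lambda_t\delta\one\ge0 .
\]
So $(y_t',u_t')$ is a tube. It starts at the stated point and reaches $y^c$ in finitely many steps.

A feasible plan in~\cite{source} extends to a bounded infinite tube through the tail constructed in the proof of~\cite[Thm.~1]{source}. An interior point of the feasible set equals $(1-\lambda)x'+\lambda x^c$ for a feasible $x'$ and a small $\lambda>0$.
\end{proof}

\subsection{Computational aspects}
After eliminating $y_N$, Problem~\eqref{eq:mpc} has $N(\fe+\ve n_u)+1$ variables and $N$ copies of $\Sb$. At most $\lceil T/\tau\rceil$ programs~\eqref{eq:primal} are solved per instant, each with $2\fe+\ve n_u$ variables and one copy of $\Sb_0$. All these programs are QPs if $\mathcal X$ and $\mathcal U$ are polyhedra and the quadratic model is used.

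The remaining operations can be spread in the same way. The multiplier $p_l^k$ is updated once $\xi_l^k$ and $\xi_{l+1}^k$ are known, and the average and the scores are accumulated during the sweep. For $k\tau\le t<(k+1)\tau$, the cycle $s_t$ is a convex combination of $s_{k\tau-1}$, $b^k$ and $c$. Only its three weights and the $N+1$ phases appearing in~\eqref{eq:mpc} are evaluated. The last of these combinations is written to memory during the next sweep, and until then its entries are computed on demand. For $\tau=T$, the work per instant is therefore independent of $T$. The memory is $O(T)$.

For the ball--plate data of~\cite{source} ($\fe=13$, $\ve=42$, $n_u=2$, $N=2$, $T=16$), one program with $1843$ variables is replaced by two programs with $195$ and $110$ variables.

\section{Examples}\label{sec:examples}
Both examples are scalar and are solved exactly. We take $\mathcal W=\{0\}$ and use intervals $X(y)=[V_2y,V_1y]$, with $F=(1,-1)^\top$.

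\subsection{Operation at an actuator limit}\label{sec:trap}
Consider $x^+=2x+u$ with $\mathcal X=[-2,2]$ and $\mathcal U=[-1,1]$. The interval $[-\frac12,\frac12]$ with vertex inputs $u=-2x$ satisfies Assumption~\ref{ass:anchor} and~\cite[Ass.~1]{source}. Trajectories with $|x|>1$ diverge, so every PFIT lies in $[-1,1]$. Let $q^{\rm a}$ describe $\{1\}$ with inputs $-1$, and let $q^{\rm b}$ describe $[-\frac14,\frac14]$ with inputs $-2x$. Define the strictly convex quadratic costs
\[
\ell^{\rm a}(q)=\mu(1-V_2z)+\norm{q-q^{\rm a}}^2,\qquad\ell^{\rm b}(q)=\norm{q-q^{\rm b}}^2,\qquad\mu>0 .
\]
Their optimal PFITs are constant and equal to $q^{\rm a}$ and $q^{\rm b}$, respectively.

Run the controller of~\cite{source} from $x_0=0$ with cost $\ell^{\rm a}$, any admissible terminal weight, and
\[
\norm{(y,u)}_Q^2=\sum_{j=1}^2\bigl((V_jy)^2+(2V_jy+U_ju)^2\bigr).
\]
The feasible set of its program is a polytope. On it, $\sum_l(1-V_2z_l)$ is nonnegative, and it vanishes exactly on the face where the artificial tube is $q^{\rm a}$. On this face the objective is at least
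\[
(V_2y_0-1)^2+\sum_{j=1}^2(2V_jy_0+U_ju_0-1)^2\ge1,
\]
because $V_2y_0\le0$. The value $1$ is attained by taking $X(y_0)=[0,1]$, sending both vertices to $1$, and then following $q^{\rm a}$. By Hoffman's bound~\cite{hoffman}, the distance from a feasible point to the face is at most a constant times $\sum_l(1-V_2z_l)$. The rest of the objective is Lipschitz on the polytope, so for large $\mu$ the minimizer lies on the face. Hence $x_1=1$, and then $x_t\ge1$ for all $t\ge1$ under any admissible inputs.

If the cost changes to $\ell^{\rm b}$ at $t=1$, this closed loop never approaches the new optimal tube, although that tube is interior. Thus the interiority assumption cannot be deleted from~\cite[Thm.~2]{source}. The state $x=1$ also shows that Proposition~\ref{prop:domain} cannot include the boundary in general. By Theorem~\ref{thm:main}, the controller of Section~\ref{sec:mpc} converges exponentially from the same $x_0$, whenever the change takes place.

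The same plant explains the logarithm in~\eqref{eq:rate}. Every admissible input gives $1-x_{t+1}\le2(1-x_t)$. From $x_{t_0}<1$, reaching $x\le\frac12$ therefore takes at least $\log_2(1/(1-x_{t_0}))-1$ steps. For any controller that converges under $\ell^{\rm a}$, this delay grows without bound as the change to $\ell^{\rm b}$ is postponed. In particular, \eqref{eq:rate} is false without the term $\ln(1/\theta_{t_0})$.

\subsection{An alternating optimum}
Consider $x^+=-x+u$ with $\mathcal X=\mathcal U=[-1,1]$ and $T=2n+4$. The interval $[-1,1]$ with vertex inputs $u=x$ gives $\delta=1$. Let $\midp(z)$ and $\rad(z)$ be the midpoint and radius of $X(z)$, and let $\bar v$ be the mean of the two vertex inputs. For $\sigma\in\{0,1\}$, use the stage cost $\rad(z)+1-\bar v$, with the additional term $|\midp(z)-\sigma|$ at phase $0$. Assumption~\ref{ass:bounded} holds with constants independent of $n$.

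The trajectory $x^\sigma=(\sigma,1-\sigma,\sigma,\dots)$ with $u=1$ has zero cost and is optimal. In any PFIT, $X(z_{l+1})$ contains $-\midp(z_l)+\bar v_l$. Hence
\[
|\midp(z_{l+1})-x_{l+1}^\sigma|\le|\midp(z_l)-x_l^\sigma|+\rad(z_{l+1})+1-\bar v_l .
\]
Summing from phase $0$ gives
\begin{equation}\label{eq:lower}
M(\xi)\ge|\midp(z_l)-x_l^\sigma|\qquad\text{for every phase }l .
\end{equation}

By induction, the iterate $\xi_l^k$ is a function of the costs within distance $k-1$ of phase $l$, and this function does not depend on $l$. For $k\le n+1$, phases $n+1$ and $n+2$ therefore carry the same iterate. Since $s_t$ is a convex combination of $\xi^0,\dots,\xi^{k(t)}$, it has equal cross-sections at these two phases at time $t=(n+1)\tau$. But $x^\sigma$ takes the values $0$ and $1$ there. By~\eqref{eq:lower},
\[
\Gamma(s_t)\ge\frac1{2T}=\frac1{4n+8}\ge\frac{\tau}{8t}.
\]
So the order $\tau/t$ in Theorem~\ref{thm:main} cannot be improved uniformly in $T$.

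The same limit applies to any rule that returns a PFIT whose cross-section at each phase depends only on the costs within distance $n$. Such a rule returns the same $z_{n+1}$ for both values of $\sigma$. By~\eqref{eq:lower}, its gap is at least $1/(4n+8)$ for one of them. The argument does not cover methods that pass information around the whole period in one sweep.

\section{Conclusions}\label{sec:conclusions}
Given a strictly invariant polytope, robust convergence to an optimal periodic tube does not require an online program that spans the period, an interior optimum, or a strictly convex cost. One stage update per sampling instant and one scalar artificial variable suffice, provided that the convex cost settles and has a minimizer. For bounded data, the rate measured in periods is independent of the period. For the polyhedral class of Assumption~\ref{ass:poly}, convergence is exponential.

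The exponential rate may depend on $T$ and on the cost, and the memory still grows with $T$. The constants have not been optimized, and no simulations are reported, so we make no claim about transient speed relative to~\cite{source}. We leave open whether bounded work per instant allows an exponential rate per period that is uniform in $T$.

\end{document}
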